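# Information on the eigenvalues in matrix denoising: a conformal modulus and the Rosenzweig–Porter phase diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rotationally invariant $N\times N$ matrix, real symmetric or complex Hermitian, is observed in gaussian Wigner noise at signal-to-noise ratio $\lambda$. We ask how much information the observation carries about the *eigenvalues* of the signal. We take these to be i.i.d., with a continuous density on an interval that is positive inside and vanishes at most linearly at the ends. At fixed $\lambda$ we prove that the mutual information is asymptotic to $\ln^2N/(8h)$, where $h$ is the conformal modulus of the ring between the support and Biane's free convolution curve. For the semicircle density this is $\ln^2N/(4\ln(1+1/\lambda))$. A Wigner signal has the same limiting density, yet its information stays bounded. Along the Rosenzweig–Porter scaling $\lambda\propto N^{\gamma-1}$ we obtain, with exact constants, the orders $\ln N$ for $0<\gamma<1$, $N^{\gamma-1}\ln^2N$ for $1<\gamma<2$ (for densities bounded away from zero), and $N\ln N$ for $\gamma>2$. The asymptotics thus change at the ergodic and localization transitions of that model. At $\gamma=2$ we only bound the information by $O(N)$.

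## I. Introduction

In matrix denoising one observes
$$
\mathbf Y=\sqrt\lambda\,\mathbf S+\boldsymbol\xi,\qquad \mathbf S=\mathbf U^\dagger\boldsymbol\lambda^S\mathbf U, \tag{1}
$$
where $\mathbf U$ is Haar distributed, $\boldsymbol\lambda^S$ is the diagonal matrix of eigenvalues and $\boldsymbol\xi$ is gaussian Wigner noise. At fixed $\lambda$ the mutual information $I(\mathbf Y;\mathbf S)$ is of order $N^2$, and its leading term is known [1–3]. Barbier and Macris [1] observed that this term is the same whether the eigenvalues form a Coulomb gas, are independent, or are given to the statistician. Their explanation is the chain rule
$$
I(\mathbf Y;\mathbf S)=I(\mathbf Y;\mathbf U\mid\boldsymbol\lambda^S)+\mathcal I_N,\qquad \mathcal I_N:=I(\mathbf Y;\boldsymbol\lambda^S),
$$
whose last term they discard as $O(N)$ by counting degrees of freedom.

This paper is about the discarded term. We ask: *"how much do the data reveal about the eigenvalues?"* and *"does the answer depend on their correlations?"*

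There is a second reason to ask. The spectrum of $\mathbf Y$ is that of a Rosenzweig–Porter Hamiltonian [4] with on-site energies $\boldsymbol\lambda^S$. So $\mathcal I_N$ measures what the energy levels remember of the unordered disorder. For $\lambda\propto N^{\gamma-1}$ the eigenstates of this Hamiltonian are ergodic if $\gamma<1$, have fractal dimension $2-\gamma$ if $1<\gamma<2$, and are localized if $\gamma>2$ [5, 6]. It was suggested in [1] that the transition at $\gamma=1$ might have an information-theoretic counterpart.

We show that $\mathcal I_N$ detects both transitions. Let the eigenvalues be i.i.d. with a continuous density $\rho(x)\ge c(1-x^2)$ on $[-1,1]$. We prove the following asymptotics.

| Regime | Leading term of $\mathcal I_N$ |
|---|---|
| $0<\gamma<1$ | $\frac12\sum_{j\ge1}\big(1-j(1-\gamma)\big)_+\,\ln N$ |
| $\gamma=1$ (fixed $\lambda$) | $\ln^2N/(8h)$, with $h$ a conformal modulus |
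| $1<\gamma<2$, if also $\min\rho>0$ | $\frac{(2-\gamma)^2}{8\pi^2}\big(\int dx/\rho\big)\,\lambda\ln^2N$ |
| $\gamma>2$ | $\frac{\gamma-2}{2}N\ln N$ |

At fixed $\lambda$ the information is therefore far below the counting bound. It also depends on correlations, since we show that it is bounded for a Wigner signal.

The first three lines come from one mechanism. In a basis built from a conformal map, the channel from $\boldsymbol\lambda^S$ to $\mathbf Y$ acts to leading order like parallel gaussian channels with geometrically growing noise. The main difficulty is to show that the fine structure of the $N$ observed eigenvalues adds almost nothing. We do this by following two posterior replicas along Dyson Brownian motion, while revealing a few noisy averages to the statistician.

*Organization:* Section II sets up the model and the random matrix estimates. Section III treats $0<\gamma<2$ and gives examples, and Section IV treats $\gamma\ge2$. Section V discusses earlier work. Two appendices prove the deterministic lemmas.

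*Notations:* $\beta=1$ in the real case and $\beta=2$ in the complex case. Positive constants $c,C$ do not depend on $N$, which is taken large. An event is *very likely* if, for every $p$, its probability eventually exceeds $1-N^{-p}$. We write $G_\mu(z)=\int d\mu(x)/(z-x)$, $\mathrm{sc}_s$ for the semicircle law of variance $s$, $\boxplus$ for free convolution and $\mathsf H$ for differential entropy. The sup distance between distribution functions is $\|\nu-\tilde\nu\|_{\rm Kol}$. A *replica* of $X$ given $W$ is a conditionally independent copy $\tilde X$. By the Nishimori identity, $(\tilde X,W)$ has the law of $(X,W)$.

## II. Denoising of a matrix with independent eigenvalues

### A. The model

The noise in (1) has density proportional to $\exp(-\frac{\beta N}4\mathrm{Tr}\,\boldsymbol\xi^2)$. We set $\lambda=\lambda_0N^{\gamma-1}$ with $\lambda_0,\gamma>0$ fixed, and $t:=1/\lambda$.

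**Assumption.** The eigenvalues of $\mathbf S$ are i.i.d. with a continuous density $\rho$ on $K:=[-1,1]$, and $\rho(x)\ge c(1-x^2)$. If $1<\gamma<2$, then moreover $\min_K\rho>0$.

Other intervals reduce to $K$ by shifting $\mathbf S$ and rescaling $\mathbf S$ and $\lambda$.

Let $\mathbf x(0)$ be the increasingly ordered eigenvalues of $\mathbf S$, and $\mu_N$ their empirical measure. Given $\mathbf x(0)$, the law of $\mathbf Y$ is rotationally invariant, so its spectrum is a sufficient statistic. The spectrum of $\mathbf Y/\sqrt\lambda$ is distributed as that of $\mathrm{diag}\,\mathbf x(0)+\sqrt t\,\boldsymbol\xi$. This is the value at time $t$ of Dyson Brownian motion,
$$
dx_i=\sqrt{\frac2{\beta N}}\,dB_i+\frac1N\sum_{j\ne i}\frac{ds}{x_i-x_j}, \tag{2}
$$
which has a unique strong solution without collisions [7, Section 4.3]. Hence
$$
\mathcal I_N=I(\mathbf x(0);\mathbf x(t)).
$$

We record two standard tools. First, if $\boldsymbol\zeta$ is a standard gaussian vector independent of $(\mathbf X,\mathcal F)$, then
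$$
I(\mathbf X;\mathbf X+\sigma\boldsymbol\zeta\mid\mathcal F)\le\frac{1}{2\sigma^2}\,\mathbb E\big\|\mathbf X-\mathbb E[\mathbf X\mid\mathcal F]\big\|^2. \tag{3}
$$

Second, let $\boldsymbol\xi^{(k)}$ be a $k\times k$ principal submatrix of $\boldsymbol\xi$. For any $u>\max_ja_j$,
$$
\mathbb E\,\lambda_{\max}\big(\mathrm{diag}(a_1,\dots,a_k)+\sqrt s\,\boldsymbol\xi^{(k)}\big)\le u+\frac sN\sum_{j\le k}\frac1{u-a_j}. \tag{4}
$$
Indeed, on unit vectors the increments of $\mathbf v^\dagger\boldsymbol\xi^{(k)}\mathbf v$ have variance at most $\frac4{\beta N}\|\mathbf v-\mathbf v'\|^2$. By the Sudakov–Fernique inequality we may replace this process by $\frac2{\sqrt{\beta N}}\Re\,\mathbf g^\dagger\mathbf v$, with $\mathbf g$ standard gaussian in $\mathbb R^{\beta k}$. Adding $u(1-\|\mathbf v\|^2)$ and maximizing over all $\mathbf v$ gives (4). Also, each eigenvalue is a $\sqrt{2s/(\beta N)}$-Lipschitz function of standard gaussians, so it has gaussian concentration at that scale.

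### B. Biane's domain and its modulus

For a probability measure $\mu$ on $K$ define
$$
D_\mu(z):=\int\frac{d\mu(x)}{|z-x|^2},\qquad \Omega_s(\mu):=\{z\in\mathbb C: D_\mu(z)>1/s\},\qquad\Omega_s:=\Omega_s(\rho).
$$
These sets are open. Since $D_\mu$ decreases with $|\Im z|$, we have $\Omega_s(\mu)=\{u+\mathrm iy:|y|<v(u)\}$ for some function $v\ge0$.

We use the following theorem of Biane [8]. Let $\nu=\mu\boxplus\mathrm{sc}_s$ and $\Psi(w)=w+sG_\mu(w)$. Then $\Psi$ maps $\{\Im w>v(\Re w)\}$ conformally onto the upper half-plane and extends to a homeomorphism of the closures. Moreover $G_\nu\circ\Psi=G_\mu$, and $\nu$ has density $v(u)/(\pi s)\le1/(\pi\sqrt s)$ at the point $\Psi(u+\mathrm iv(u))$.

Under our assumption $D_\rho=+\infty$ on $K$, and $D_\rho$ decreases along the real axis away from $K$. So $\Omega_s$ is a bounded simply connected neighborhood of $K$, symmetric under conjugation. A symmetric Riemann map onto the unit disc sends $K$ to an interval $[-\kappa,\kappa]$.

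Let $\mathcal E_h$ be the interior of the ellipse with foci $\pm1$ and semi-axes $\cosh h$ and $\sinh h$. The corresponding number $\kappa$ for $\mathcal E_h$ decreases continuously from $1$ to $0$ as $h$ runs over $(0,\infty)$. There is thus a unique $h=h(s)$ admitting a conformal map
$$
J_s:\Omega_s\to\mathcal E_{h(s)}
$$
that commutes with conjugation and maps $K$ increasingly onto itself. The ring $\Omega_s\setminus K$ is then conformally equivalent to $\{1<|w|<e^{h(s)}\}$. We call $h(s)$ its *modulus*.

Until Section IV we assume $0<\gamma<2$. We use the scales
$$
r:=\min(t,\sqrt t),\qquad R:=\max(1,\sqrt t),\qquad n:=R/r=\max(1,\lambda).
$$
Note that $rR=t$ and $n\le N^{1-c}$. Fix $\delta\in(0,\frac1{10})$, on which constants may depend, and put $t_i:=(1+i\delta)t$ for $|i|\le4$. Let $d(z):=\mathrm{dist}(z,K)$.

**Lemma 1.**

(a) For $s\in[t/2,2t]$ we have $\{d\le c_0r\}\subset\Omega_s\subset\{d\le Cr\}$, for a constant $c_0>0$. The distance from $\Omega_{t_i}$ to the complement of $\Omega_{t_{i+1}}$ is at least $cr$.

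(b) The function $h$ is continuous, and $h(s)=\frac12\ln s+O(1)$ as $s\to\infty$. If $\min\rho>0$, then $1/h(s)\sim(\pi^2s)^{-1}\int_Kdx/\rho$ as $s\to0$. In particular $h(s)\ge c/n$ and $\sinh h(s)\le Cr$ for $s\in[t/2,2t]$.

The proof is in Appendix A.

### C. Free convolution and rigidity

Call a probability measure $\mu$ on $K$ *regular* if $|D_\mu/D_\rho-1|\le\delta/10$ on $\{d\ge c_0r\}$. Regular measures form a convex set. By Lemma 1(a) and monotonicity in $|\Im z|$, they satisfy
$$
\Omega_{s-\delta t}\subset\Omega_s(\mu)\ \text{ for }s\in[t_{-2},t],\qquad tD_\mu\le1-\delta/2\ \text{ outside }\Omega_{t_1}. \tag{5}
$$

The measure $\mu_N$ is very likely regular. To see this, cut $K$ into equal intervals with length of order $\min(r,1)/\ln N$. Each has expected occupation at least $N^c$, so by Chernoff's bound all occupations are very likely within a factor $1+o(1)$ of their means. On each interval, $|z-x|^{-2}$ varies by a factor $1+o(1)$, uniformly for $d(z)\ge c_0r$.

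For two probability measures on $K$ let
$$
\Phi(w):=\int\ln(w-x)\,d(\mu-\tilde\mu)(x).
$$
This function is holomorphic off $K$ and vanishes at infinity. Parts (b) and (c) of the next lemma compare the distance between two free convolutions with the size of $\Phi$ outside Biane's domain. The proof is in Appendix B.

**Lemma 2.** Let $\mu,\tilde\mu$ be regular and $s\in[t_{-2},t]$. Put $\nu=\mu\boxplus\mathrm{sc}_s$ and $\tilde\nu=\tilde\mu\boxplus\mathrm{sc}_s$.

(a) The support of $\nu$ is an interval $[E_-,E_+]$, where $E_\pm=u_\pm+sG_\mu(u_\pm)$ for some $u_-<-1$ and $u_+>1$. Its quantile function $Q$ is absolutely continuous, with $\int_0^1Q'^2\le CR^2$. Also $Q(q+p)-Q(q)\le Cr(np)^{2/3}$ for $0\le p\le1/n$.

(b) $\pi\|\nu-\tilde\nu\|_{\rm Kol}\le\sup_{w\notin\Omega_{s-\delta t}}|\Phi(w)|$.

(c) If $s=t$, then $\sup_{w\notin\Omega_{t_1}}|\Phi(w)|\le C\|\nu-\tilde\nu\|_{\rm Kol}\ln N+C/N$.

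We next compare $\mathbf x(s)$ with $\nu=\mu_N\boxplus\mathrm{sc}_s$. The input is the rigidity theorem of Huang and Landon [9, Corollary 3.2], with zero potential. It applies to arbitrary initial data in $K$ and times $s\le(\ln N)^{-2}$. For any fixed $p$ and $\varepsilon>0$ it states that, very likely, for all $i$,
$$
Q\Big(\frac{i-M}N\Big)-N^{-p}\le x_i(s)\le Q\Big(\frac{i+M}N\Big)+N^{-p},\qquad M=C(\ln N)^{3+\varepsilon}. \tag{6}
$$
A bound is void when the argument of $Q$ leaves $(0,1)$. Since $\mathbf x(N^2s)/N$ also solves (2), and $p$ is arbitrary, (6) holds at all our times.

Set
$$
A:=\ln^4N,\qquad\ell:=\lceil(\ln\ln N)^2\rceil,\qquad m:=\lceil n\ell^3\rceil .
$$

**Lemma 3.** For each $s\in[t_{-2},t]$ there is an event for $(\mathbf x(0),\mathbf x(s))$, very likely uniformly in $s$, on which $\mu_N$ is regular and the following hold.

(a) The empirical measure of $\mathbf x(s)$ is within Kolmogorov distance $CA/N$ of $\nu$.

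(b) Any group of at most $2N/m$ consecutive coordinates of $\mathbf x(s)$ spans a length at most $Cr/\ell^2$.

(c) If $(\tilde{\mathbf x}(0),\tilde{\mathbf x}(s))$ also lies in the event and $\|\nu-\tilde\nu\|_{\rm Kol}\le A/N$, then $\|\mathbf x(s)-\tilde{\mathbf x}(s)\|^2\le CA^2R^2/N$.

*Proof.* Extend $Q$ by the constants $E_\pm$ outside $[0,1]$. By (4) with $u=u_+$ and concentration, very likely $x_N(s)\le E_++\sqrt{t/N}\ln N$. The lower edge is symmetric. The term $N^{-p}$ in (6) is absorbed by shifting the index by one, since the density of $\nu$ is at most $1/(\pi\sqrt s)$. We may therefore take the event that $\mu_N$ is regular and, for all $i$,
$$
Q\Big(\frac{i-A}N\Big)-e_i\le x_i(s)\le Q\Big(\frac{i+A}N\Big)+e_i .
$$
Here $e_i=0$ for $A<i<N-A$, and $e_i=\sqrt{t/N}\ln N\le rN^{-c}$ otherwise. This gives (a), and (b) follows from Lemma 2(a).

For (c), let $o_i=Q(\frac{i+A}N)-Q(\frac{i-A}N)$. Cauchy–Schwarz gives
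$$
\sum_io_i^2\le \frac{CA^2}N\int_0^1 Q'^2\le \frac{CA^2R^2}N,
$$
and $\sum_ie_i^2$ obeys the same bound. We have $\tilde Q(q)\ge Q(q-A/N)$ for $q>A/N$, and $\tilde Q(q)\le Q(q+A/N)$ for $q<1-A/N$. The same holds with $Q$ and $\tilde Q$ exchanged. Hence $|Q(i/N)-\tilde Q(i/N)|\le o_i+\tilde o_i$, and $|x_i-\tilde x_i|\le2(o_i+\tilde o_i+e_i)$. ∎

## III. Mutual information in the delocalized regimes

### A. A conformal Chebyshev basis

Fix one of the times $s=t_i$ and write $h=h(s)$. With $T_j$ the Chebyshev polynomials, let
$$
\phi_j:=T_j\circ J_s,\qquad \sigma_j^2:=j\sinh(2jh),\qquad X_j:=\sum_{i\le N}\phi_j(x_i(0)).
$$
Note that $|\phi_j|\le1$ on $K$. Chebyshev expansion on $\mathcal E_h$ shows that each holomorphic $F$ on $\Omega_s$ is a locally uniform sum $\sum_{j\ge0}a_j\phi_j$. The Dirichlet integral is conformally invariant, and $T_j=(w^j+w^{-j})/2$ on the annulus $1<|w|<e^h$. Therefore
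$$
\int_{\Omega_s}|F'|^2\,d^2z=\frac\pi2\sum_{j\ge1}|a_j|^2\sigma_j^2. \tag{7}
$$

We will see that the data are worth about as much as observing each $X_j$ in noise of variance $\sigma_j^2$. Accordingly define
$$
L:=\ln\frac Nn,\qquad \mathcal G(h):=\frac12\sum_{j\ge1}(L-2jh)_+,\qquad k:=\Big\lfloor\frac L{2h}\Big\rfloor .
$$
Lemma 1(b) gives $k\ge cn$ and $\mathcal G(h)\ge ck\ln N$. Errors of size $O(k\ell^4)$ are thus $o(\mathcal G(h))$.

### B. Loss of memory through replicas

Rigidity locates the spectrum only up to logarithmic factors. Inserted directly in (3), these factors would exceed the quantity we want to compute. The following lemma removes them at a doubly logarithmic price.

**Lemma 4.** Let $W$ be side information such that $(\mathbf x(0),W)$ is independent of the Brownian motion $\mathbf B$. Suppose that
$$
\mathbb E\big\|\mathbf x(t_{-2})-\mathbb E[\mathbf x(t_{-2})\mid W]\big\|^2\le A^3R^2/N. \tag{8}
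$$
Then $I(\mathbf x(0);\mathbf x(t)\mid W)\le Cn\ell^4$.

*Proof.* Split the indices into $m$ consecutive blocks with sizes between $N/(2m)$ and $2N/m$. Let $P$ be the orthogonal projection onto vectors constant on each block.

We build a $\sigma$-field $\mathcal F$ of revealed information. Initially it is generated by $W$ and the path of $\mathbf B$ on $[0,t_{-1}]$, so that $I(\mathbf x(0);\mathcal F\mid W)=0$. For the current $\mathcal F$ and $s\le t_{-1}$, let $V(s)$ and $V_P(s)$ be the minimum mean-square errors of $\mathbf x(s)$ and $P\mathbf x(s)$ given $\mathcal F$. These are deterministic numbers.

*Dissipation.* Let $\tilde{\mathbf x}(0)$ be a replica given $\mathcal F$, and evolve it with the same $\mathbf B$. The paths $\tilde{\mathbf x}$ and $\mathbf x$ have the same law. With $\boldsymbol\Delta=\mathbf x-\tilde{\mathbf x}$ we have $V=\frac12\mathbb E\|\boldsymbol\Delta\|^2$ and $V_P=\frac12\mathbb E\|P\boldsymbol\Delta\|^2$. Subtracting the two copies of (2) gives
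$$
\frac d{ds}\|\boldsymbol\Delta\|^2=-\frac2N\sum_{i<j}\frac{(\Delta_i-\Delta_j)^2}{(x_i-x_j)(\tilde x_i-\tilde x_j)} .
$$
All denominators are positive. So $V$ is nonincreasing and $\|\boldsymbol\Delta\|^2\le4N$.

Now keep only pairs in a common block. When both configurations satisfy Lemma 3(b), the right-hand side is at most
$$
-\frac{c\,\ell^4}{mr^2}\|(1-P)\boldsymbol\Delta\|^2\le-\frac{c\,\ell}t\|(1-P)\boldsymbol\Delta\|^2 .
$$
That event is very likely. Hence, for $t_{-2}\le s<s'\le t_{-1}$,
$$
V(s')\le V(s)-\frac{c\,\ell}t\int_s^{s'}\big(V-V_P-N^{-3}\big)\,du. \tag{9}
$$
The constants do not depend on $\mathcal F$.

*Revealing averages.* Divide $[t_{-2},t_{-1}]$ into $\ell$ equal stages and treat them in order. In a stage $[s,s']$ there are two cases.

1. Suppose $V_P\le V/2$ throughout the stage. We reveal nothing. By (9), either $V(s')\le N^{-2}$ or $V(s')\le V(s)/(1+c)$.

2. Suppose $V_P(u)>V(u)/2$ at some time $u$ of the stage. We add $P\mathbf x(u)+\sigma\boldsymbol\zeta$ to $\mathcal F$, where $\boldsymbol\zeta$ is a fresh standard gaussian on the range of $P$ and $\sigma^2=V_P(u)/(2m)$. By (3), this raises $I(\mathbf x(0);\mathcal F\mid W)$ by at most $m$. The error on $P\mathbf x(u)$ becomes at most $m\sigma^2=V_P(u)/2$, and the error on $(1-P)\mathbf x(u)$ does not grow. So the new $V(s')$ is at most $\frac34$ of the old $V(s)$.

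After the last stage, $I(\mathbf x(0);\mathcal F\mid W)\le\ell m$ and
$$
V(t_{-1})\le\max\big(N^{-2},\,e^{-c\ell}A^3R^2/N\big)\le R^2/N .
$$

*The remaining time.* Given $\mathbf x(0)$ and $\mathcal F$, the vector $\mathbf x(t)$ is distributed as the spectrum of $\mathrm{diag}\,\mathbf x(t_{-1})+\sqrt{\delta t}\,\boldsymbol\xi$. Only the diagonal of this matrix is informative, and its noise variance is $2\delta t/(\beta N)$. Data processing and (3) give
$$
I(\mathbf x(0);\mathbf x(t)\mid\mathcal F)\le \frac{CN}t\,V(t_{-1})\le Cn.
$$
By the chain rule, $I(\mathbf x(0);\mathbf x(t)\mid W)\le\ell m+Cn$. ∎

### C. Upper bound

Use the basis of time $t_{-4}$. As side information take $W=(X_j+\sigma_j\zeta_j)_{j\ge1}$, with independent standard gaussians $\zeta_j$.

We first bound its cost. Since $h\ge c/n$, we have $\sigma_j^2\ge cn\,e^{2jh}\min(1,j/n)^2$. Consequently
$$
\ln\Big(1+\frac N{\sigma_j^2}\Big)\le(L-2jh)_++C\min(1,e^{L-2jh})+2\Big(\ln\frac nj\Big)_+ .
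$$
The noises are independent and $\mathrm{Var}\,X_j\le N$, so
$$
I(\mathbf x(0);W)\le\frac12\sum_{j\ge1}\ln\Big(1+\frac N{\sigma_j^2}\Big)\le\mathcal G(h)+Ck. \tag{10}
$$

Next we verify (8). Let $\tilde{\mathbf x}(0)$ be a replica given $W$, and write $W_j=\tilde X_j+\sigma_j\tilde\zeta_j$. By the Nishimori identity, $(\tilde\zeta_j)$ is again an i.i.d. standard gaussian sequence. Let $\Phi$ be associated with $\mu_N-\tilde\mu_N$.

For $w\notin\Omega_{t_{-3}}$, expand a branch of $\ln(w-\cdot)$ on $\Omega_{t_{-4}}$ as $\sum_ja_j\phi_j$. Then
$$
N\Phi(w)=\sum_{j\ge1}a_j(X_j-\tilde X_j)=\sum_{j\ge1}a_j\sigma_j\tilde\zeta_j-\sum_{j\ge1}a_j\sigma_j\zeta_j .
$$
Each of the last two sums is a centered gaussian variable. By (7) and Lemma 1(a), its second absolute moment is
$$
\frac2\pi\int_{\Omega_{t_{-4}}}\frac{d^2z}{|w-z|^2}\le C\ln N.
$$
Moreover $|\Phi'|\le2/d$, and $|\Phi(w)|\le C/|w|$ for $|w|\ge2$. A union bound over a net of polynomial size shows that, very likely, $N|\Phi|\le\ln^2N$ everywhere outside $\Omega_{t_{-3}}$.

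By Lemma 2(b), the two free convolutions at time $t_{-2}$ are then within Kolmogorov distance $A/N$. Evolve the replica with an independent Brownian motion. Lemma 3(c) shows that, very likely,
$$
\|\mathbf x(t_{-2})-\tilde{\mathbf x}(t_{-2})\|^2\le CA^2R^2/N.
$$
This squared distance has second moment at most $N^C$, so the exceptional event is negligible in expectation. Its expectation is twice the left-hand side of (8), which is thus proved.

The chain rule gives $\mathcal I_N\le I(\mathbf x(0);W)+I(\mathbf x(0);\mathbf x(t)\mid W)$. With (10) and Lemma 4,
$$
\mathcal I_N\le(1+o(1))\,\mathcal G(h(t_{-4})). \tag{11}
$$

### D. Lower bound

Now use the basis of time $t_2$, and let $\tilde{\mathbf x}(0)$ be a replica given $\mathbf x(t)$.

*The replica reproduces the $X_j$.* By Lemma 3(a), both free convolutions at time $t$ are very likely within $CA/N$ of the same empirical measure. Lemma 2(c) then gives $N|\Phi|\le CA\ln N$ outside $\Omega_{t_1}$.

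By Lemma 1(a) there is a smooth cutoff $\chi$, equal to $1$ on $\Omega_{t_1}$ and compactly supported in $\Omega_{t_2}$, with $|\nabla\chi|\le C/r$. For $F$ holomorphic on $\Omega_{t_2}$, the Cauchy–Pompeiu formula gives
$$
\int F\,d(\mu_N-\tilde\mu_N)=-\frac1\pi\int F\Phi'\,\bar\partial\chi\,d^2w=\frac1\pi\int F'\Phi\,\bar\partial\chi\,d^2w .
$$
The second equality holds because $\int\partial(F\Phi)\,\bar\partial\chi=\int\bar\partial(F\Phi)\,\partial\chi=0$.

The area of $\Omega_{t_2}$ is at most $CrR$, so $\int|\nabla\chi|^2\le Cn$. Take $F=\sum_{j\le k}\sigma_j^{-2}(X_j-\tilde X_j)\phi_j$ and apply Cauchy–Schwarz and (7). The exceptional event is again negligible, and we obtain
$$
\mathbb E\sum_{j\le k}\frac{(X_j-\tilde X_j)^2}{\sigma_j^2}\le nA^3. \tag{12}
$$

*The $X_j$ are nearly gaussian.* Let $\mathsf F_N$ and $\mathsf F$ be the distribution functions of $\mu_N$ and $\rho$. The Komlós–Major–Tusnády theorem [10] couples the sample with a Brownian bridge $b$ so that
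$$
e:=N(\mathsf F_N-\mathsf F)-\sqrt N\,b\circ\mathsf F\quad\text{satisfies}\quad\mathbb P\big(\sup|e|>C\ln N+y\big)\le Ce^{-cy}.
$$
We take this coupling independent of the noise. Define
$$
g_j:=N\int_K\phi_j\rho\,dx-\sqrt N\int_K(b\circ\mathsf F)\,\phi_j'\,dx .
$$
The vector $\mathbf g=(g_j)_{j\le k}$ is gaussian with covariance $N\Gamma$, where $\Gamma_{ij}=\mathrm{Cov}_\rho(\phi_i,\phi_j)$.

Substitute $J_{t_2}(x)=\cos\theta$. Then $|X_j-g_j|=j\,|\int_0^\pi e\sin(j\theta)\,d\theta|$. Since $\sigma_j^2\ge2hj^2\ge cj^2/n$, Bessel's inequality gives
$$
\mathbb E\sum_{j\le k}\frac{(X_j-g_j)^2}{\sigma_j^2}\le Cn\ln^2N. \tag{13}
$$

*The covariance is not too degenerate.* Write $J=J_{t_2}$. We have $|\Im J|\le\sinh h\le Cr$ on $\{d\le c_0r\}$. The gradient estimate for harmonic functions gives $0<J'\le C$ on $K$, and hence $1-J(x)^2\le C(1-x^2)$. Under $\rho$, the angle $\theta$ therefore has a density $\omega\ge c\sin^3\theta$ with respect to $d\theta/\pi$.

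The number $2^k\det\Gamma$ is the Gram determinant of $1,\sqrt2\cos\theta,\dots,\sqrt2\cos k\theta$ for the weight $\omega$. Diagonalize this Gram matrix by functions $\psi_l$ orthonormal for $d\theta/\pi$. Since $\sum_l\psi_l^2\le2k+1$, Jensen's inequality gives
$$
\ln(2^k\det\Gamma)=\sum_l\ln\int_0^\pi\psi_l^2\,\omega\,\frac{d\theta}\pi\ge\int_0^\pi\sum_l\psi_l^2\,\ln\omega\,\frac{d\theta}\pi\ge-Ck .
$$

*Entropy count.* The chain $\mathbf g\to\mathbf x(0)\to\mathbf x(t)\to\tilde{\mathbf X}=(\tilde X_j)_{j\le k}$ is Markov. Gaussians maximize entropy at given second moment, so (12) and (13) imply
$$
\mathcal I_N\ge\mathsf H(\mathbf g)-\mathsf H(\mathbf g-\tilde{\mathbf X})\ge\frac12\ln\det(N\Gamma)-\frac12\sum_{j\le k}\ln\frac{CnA^3\sigma_j^2}k .
$$
As $\sigma_j^2\le ke^{2jh}$, the right-hand side is at least $\mathcal G(h)-Ck\ln\ln N$. Thus
$$
\mathcal I_N\ge(1-o(1))\,\mathcal G(h(t_2)). \tag{14}
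$$

### E. The asymptotic formulas

For $\gamma<1$, Lemma 1(b) gives $2h(t_i)=(1-\gamma)\ln N+O(1)$, and $L=\ln N$. For $1\le\gamma<2$ we have $L\sim(2-\gamma)\ln N$, and comparison with an integral gives $\mathcal G(h)=L^2/(8h)+O(L)$. Insert these in (11) and (14), apply Lemma 1(b), and let $\delta\to0$ after $N\to\infty$. This proves the following.

**Result 1 (Information on independent eigenvalues, $0<\gamma<2$).** *Under the Assumption, for $\beta\in\{1,2\}$, $\lambda=\lambda_0N^{\gamma-1}$ and $N\to\infty$,*
$$
I(\mathbf Y;\boldsymbol\lambda^S)\sim
\begin{cases}
\dfrac12\displaystyle\sum_{j\ge1}\big(1-j(1-\gamma)\big)_+\,\ln N, & 0<\gamma<1,\\[3mm]
\dfrac{\ln^2N}{8\,h(1/\lambda)}, & \gamma=1,\\[3mm]
\dfrac{(2-\gamma)^2}{8\pi^2}\displaystyle\Big(\int_K\frac{dx}{\rho(x)}\Big)\,\lambda\ln^2N, & 1<\gamma<2 .
\end{cases}
$$
*Here $h(1/\lambda)$ is the modulus of the ring $\{z\notin K:\int\rho(x)|z-x|^{-2}dx>\lambda\}$.*

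*Remark 1:* In the ergodic phase the coefficient of $\ln N$ is piecewise linear in $\gamma$. It has a kink at each $\gamma=1-1/j$, $j\ge2$, where one more Chebyshev statistic emerges from the noise. The kinks accumulate at $\gamma=1$, where the coefficient diverges like $1/(4(1-\gamma))$.

### F. Explicit cases

*Example 1 (uniform density):* For the uniform density on $[-\sqrt3,\sqrt3]$ studied in [1], $\int dx/\rho=12$. With i.i.d. eigenvalues and $1<\gamma<2$,
$$
\mathcal I_N\sim\frac{3(2-\gamma)^2}{2\pi^2}\,\lambda\ln^2N.
$$

*Example 2 (semicircle density):* Let $\rho$ be the semicircle on $[-2,2]$, and write $z=w+1/w$ with $|w|>1$. Then $G_\rho=1/w$ and $D_\rho=-\Im G_\rho/\Im z=1/(|w|^2-1)$. So $h(t)=\frac12\ln(1+t)$.

Compare this with a signal $\mathbf S$ distributed as $\boldsymbol\xi$. Then $\mathbf S$ and $\mathbf Y/\sqrt{1+\lambda}$ are gaussian matrices with correlation $\varrho$, where $\varrho^2=\lambda/(1+\lambda)$. Conditional expectation from one to the other multiplies the Hermite polynomials of degree $p$ by $\varrho^p$.

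The conjugation-invariant polynomials are freely generated by $\mathrm{Tr}\,\mathbf S,\dots,\mathrm{Tr}\,\mathbf S^N$. On functions of the spectrum, this operator therefore has squared Hilbert–Schmidt norm $\prod_{j\le N}(1-\varrho^{2j})^{-1}$.

Let $f$ be the density of the joint law of the two spectra with respect to the product of its marginals. The squared norm equals $\mathbb Ef$ under the joint law. By Jensen's inequality,
$$
\mathcal I_N=\mathbb E\ln f\le\ln\mathbb Ef=-\sum_{j\le N}\ln(1-\varrho^{2j})\le-\int_0^\infty\ln(1-\varrho^{2u})\,du .
$$
Evaluating the integral proves the second half of the next statement. The first half is Result 1.

**Result 2 (Eigenvalue correlations matter).** *Fix $\lambda>0$ and $\beta\in\{1,2\}$. If the eigenvalues of $\mathbf S$ are i.i.d. with the semicircle density on $[-2,2]$, then*
$$
I(\mathbf Y;\boldsymbol\lambda^S)\sim\frac{\ln^2N}{4\ln(1+1/\lambda)} .
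$$
*If $\mathbf S$ is a standard gaussian Wigner matrix, then for every $N$,*
$$
I(\mathbf Y;\boldsymbol\lambda^S)\le\frac{\pi^2}{6\ln(1+1/\lambda)} .
$$

## IV. Mutual information in the localized regime

Let $\gamma\ge2$ and $\sigma:=\sqrt{t/N}$.

*Upper bound.* Reveal the occupation numbers of $N$ equal cells of $K$. They take at most $4^N$ values, and they locate each $x_i(0)$ in an interval of length $2/N$. As in Lemma 4, $\mathbf x(t)$ is a randomized function of $\mathbf x(0)+\sqrt{2/\beta}\,\sigma\boldsymbol\zeta$. The capacity formula for the gaussian channel gives
$$
\mathcal I_N\le N\ln4+\frac N2\ln\Big(1+\frac C{Nt}\Big).
$$

*Lower bound.* Let $\gamma>2$. By the min-max principle, $x_i(t)$ is at most the top eigenvalue of the leading $i\times i$ submatrix of $\mathrm{diag}\,\mathbf x(0)+\sqrt t\,\boldsymbol\xi$. Apply (4) with $u=x_i(0)+\sigma$, and argue symmetrically from below. This gives
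$$
\big|\mathbb E[x_i(t)\mid\mathbf x(0)]-x_i(0)\big|\le\sigma+\sum_{j\le N}\frac{\sigma^2}{|x_i(0)-x_j(0)|+\sigma}.
$$
The conditional variance of $x_i(t)$ is at most $2\sigma^2$. Since $\rho$ is bounded and $N\sigma\le N^{-c}$,
$$
\frac1N\sum_{i\le N}\mathbb E|x_i(t)-x_i(0)|\le C\sigma+CN\sigma^2\ln N\le C\sigma .
$$
The Laplace law maximizes entropy at given first absolute moment, so $\mathsf H(\mathbf x(0)\mid\mathbf x(t))\le N\ln(C\sigma)$. On the other hand $\mathsf H(\mathbf x(0))\ge-\ln N!-N\ln\max\rho$. Hence $\mathcal I_N\ge\frac N2\ln\frac1{Nt}-CN$.

Since $Nt=N^{2-\gamma}/\lambda_0$ and $\mathcal I_N\ge0$, we have proved the following.

**Result 3 (Information on independent eigenvalues, $\gamma\ge2$).** *Under the Assumption, for $\beta\in\{1,2\}$ and $\lambda=\lambda_0N^{\gamma-1}$ with $\gamma\ge2$,*
$$
I(\mathbf Y;\boldsymbol\lambda^S)=\frac{\gamma-2}2\,N\ln N+O(N).
$$

*Remark 2:* Suppose $\min\rho>0$. Results 1 and 3, together with monotonicity of $\mathcal I_N$ in $\lambda$, give for every $\gamma>0$
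$$
\lim_{N\to\infty}\frac{\ln\mathcal I_N}{\ln N}=\min\big(1,(\gamma-1)_+\big).
$$
This equals one minus the fractal dimension of the eigenstates found in [5].

## V. Relation to earlier work, conclusion and open problems

The term $\mathcal I_N$, the comparison between eigenvalue priors and the link with the Rosenzweig–Porter model all come from [1]. The insensitivity to the prior at order $N^2$ was proved in [3]. We know of no earlier determination of the order of $\mathcal I_N$ for independent eigenvalues.

The closest random matrix result is due to Duits and Johansson [11]. For $\beta=2$, short times and i.i.d. semicircular initial points, they prove central limit theorems for a mesoscopic linear statistic. Their variance formulas already show the exponential damping of high frequencies that underlies the third line of Result 1. A mutual information requires more: a diverging number of statistics must be controlled jointly, and all nonlinear functions of the spectrum must be accounted for.

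On the statistical side, Arizmendi, Tarrago and Vargas [12] and Maïda et al. [13] invert free convolution by subordination, which is the idea behind Lemma 2(c). The estimator of [13] targets the density $\rho$ and works at distance more than $2\sqrt t$ from the real axis. Our sharp constant requires going down to Biane's curve, together with a matching converse. Resolvent bounds, quantile comparison and rigidity are also combined by Chen and Li [14], in their study of eigenvalue tests against a gaussian null.

Several other ingredients are borrowed. Conformally adapted bases, and the law "capacity times squared logarithm", come from the metric entropy of analytic functions, notably the work of Erokhin [15]. The proof of (4) is the gaussian comparison argument presented in [16]. Driving two Dyson motions by the same noise is the coupling of [17]. Controlling a few modes while dissipation handles the rest is the principle of Foias and Prodi [18], and trading revealed information against posterior variance is familiar from stochastic localization [19]. Lemma 4 combines these last three ideas.

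In conclusion, the part of the information that concerns the eigenvalues separates priors that the $N^2$ term cannot. Its asymptotics change at both Rosenzweig–Porter transitions.

Three problems remain open here:

- At $\gamma=2$ we have not determined the limit of $\mathcal I_N/N$, which should involve the local crossover from Poisson to Wigner–Dyson statistics.
- For $1<\gamma<2$ we need $\min\rho>0$, although the formula makes sense whenever $1/\rho$ is integrable.
- For a support with several components, we expect $1/h$ to be replaced by the corresponding condenser capacity. We have not proved this.

## Appendix A: Proof of Lemma 1

(a) Since $\rho$ is bounded, $D_\rho\le\min(d^{-2},C/d)$. This gives the outer inclusion. The inner inclusion follows:

- for $\gamma<1$, from $D_\rho\ge(d+2)^{-2}$;
- for $\gamma=1$, because $\Omega_{t/2}$ is a fixed neighborhood of $K$;
- for $\gamma>1$, because $\min\rho>0$ implies $D_\rho\ge c/d$ when $d\le1$.

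Finally $|\nabla\ln D_\rho|\le2/d$. Around a point outside $\Omega_{t_{i+1}}$, the function $\ln D_\rho$ therefore changes by less than $\ln(t_{i+1}/t_i)$ on a disc of radius $cr$. That disc misses $\Omega_{t_i}$.

(b) The function $D_\rho$ is strictly decreasing in $|\Im z|$, so the interior of $\{D_\rho\ge1/s\}$ is $\Omega_s$. Thus $\Omega_{s'}\to\Omega_s$ in Carathéodory's sense as $s'\to s$. The Riemann maps converge locally uniformly, so $\kappa$ and $h$ are continuous.

For large $s$, the domain $\Omega_s$ lies between the centered discs of radii $\sqrt s\pm1$. Comparison with the ellipses $\mathcal E_h$ gives $h(s)=\frac12\ln s+O(1)$.

Now let $\min\rho>0$ and $s\to0$. Write $\Omega_s=\{u+\mathrm iy:|y|<v_s(u)\}$. As $y\downarrow0$ we have $yD_\rho(u+\mathrm iy)\to\pi\rho(u)$, locally uniformly in $(-1,1)$. Hence $v_s/(\pi s)\to\rho$ in the same sense. By Dirichlet's principle,
$$
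\frac{2\pi}{h(s)}=\inf\Big\{\int|\nabla U|^2:\ U\text{ Lipschitz},\ U=0\text{ on }K,\ U=1\text{ off }\Omega_s\Big\}.
$$
Cauchy–Schwarz on vertical segments bounds the infimum below by $\int_K2\,du/v_s(u)$. By Fatou's lemma this is at least $\frac{2-o(1)}{\pi s}\int_Kdx/\rho$.

For the converse, take a positive Lipschitz function $\psi$ on $\mathbb R$ with $\psi<\rho$ on $K$. Let it equal a fixed small constant outside a compact subset of $(-1,1)$. For small $s$ the function
$$
U(z)=\min\Big\{1,\frac{d(z)}{\pi s\,\psi(\Re z)}\Big\}
$$
is admissible, by the convergence of $v_s$ and the bound $D_\rho\ge c/d$. Its energy is $\frac2{\pi s}\int_Kdx/\psi+O(1)$. We can make $\int_Kdx/\psi$ arbitrarily close to $\int_Kdx/\rho$. ∎

## Appendix B: Proof of Lemma 2

(a) By (5) and Lemma 1(a), $\Omega_s(\mu)$ contains $\{d\le c_0r\}$. Since $D_\mu$ is monotone on each component of $\mathbb R\setminus K$, the set $\{v>0\}$ is an interval $(u_-,u_+)$ with $|u_\pm|\ge1+c_0r$. Biane's theorem gives the statement on the support, whose length is at most $2+4\sqrt s\le CR$.

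Let $w(u)=u+\mathrm iv(u)$ and $y(u)=\Psi(w(u))$. These are smooth on $(u_-,u_+)$ by the implicit function theorem. On this curve $|\Psi'-1|\le sD_\mu=1$, so $|\Psi'|^2\le2\Re\Psi'$. Taking real parts in $y'\,\overline{\Psi'}=|\Psi'|^2w'$ gives $y'\le2$.

For $u\in K$ we have $v(u)\ge c_0r$. For $1<u<u_+$ and $x\in K$,
$$
(u-x)^2+(u_+-u)(u_+-1)\le(u_+-x)^2 .
$$
Because $D_\mu(u_+)=1/s$, it follows that
$$
v(u)^2\ge(u_+-u)(u_+-1)\ge cr\,(E_+-y(u)).
$$
The left end is symmetric. On its support, the density $f$ of $\nu$ thus satisfies
$$
f(y)\ge\frac cR\min\Big(1,\frac{\mathrm{dist}(y,\{E_-,E_+\})}r\Big)^{1/2}.
$$
Hence $\int Q'^2=\int dy/f\le CR^2$. Also, a subinterval of length $ar$ has mass at least $c\min(a,a^{3/2})/n$. This gives the bound on the increments of $Q$.

(b) For $\tau\in[0,1]$ let $\mu_\tau=\tau\mu+(1-\tau)\tilde\mu$, which is regular. Let $\nu_\tau$ and $\Psi_\tau$ be the associated free convolution and map. Fix $z$ with $\Im z>0$ and put $w_\tau=\Psi_\tau^{-1}(z)$. This is smooth in $\tau$ because $\Psi_\tau'(w_\tau)\neq0$. We have
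$$
\int\ln(z-y)\,d\nu_\tau(y)=\int\ln(w_\tau-x)\,d\mu_\tau(x)+\frac{(z-w_\tau)^2}{2s}.
$$
Indeed, the right-hand side is stationary in $w_\tau$, so both sides have $z$-derivative $G_{\nu_\tau}(z)$. They also agree at infinity.

By the same stationarity, the $\tau$-derivative equals $\Phi(w_\tau)$, and $w_\tau\notin\Omega_{s-\delta t}$ by (5). As $z$ tends to a real point $E$, the imaginary part of the left-hand side tends to $\pi\nu_\tau((E,\infty))$. Integrating over $\tau$ proves (b).

(c) Let $w\notin\Omega_{t_1}$ with $\eta=\Im w>0$. Put $z=\Psi(w)$ and $\tilde w=\tilde\Psi^{-1}(z)$. By (5), $\Im z=\eta(1-tD_\mu(w))\ge\delta\eta/2$. Subordination gives
$$
\varepsilon:=G_\nu(z)-G_{\tilde\nu}(z)=G_\mu(w)-G_{\tilde\mu}(\tilde w)=\frac{\tilde w-w}t,
$$
and integration by parts gives $|\varepsilon|\le\pi\|\nu-\tilde\nu\|_{\rm Kol}/\Im z$. By Cauchy–Schwarz,
$$
|G_{\tilde\mu}(w)-G_{\tilde\mu}(\tilde w)|\le|w-\tilde w|\sqrt{D_{\tilde\mu}(w)D_{\tilde\mu}(\tilde w)}\le|\varepsilon| .
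$$
Therefore $|\Phi'(w)|\le2|\varepsilon|\le C\|\nu-\tilde\nu\|_{\rm Kol}/\eta$. Directly from the definition, also $|\Phi'(w)|\le\min(C/r,2/\eta^2)$.

The vertical ray above $w$ stays outside $\Omega_{t_1}$. Integrate $\Phi'$ along it, using the first bound for $r/N\le\eta\le N$ and the second elsewhere. This proves (c) in the upper half-plane. Symmetry and continuity give the rest. ∎
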